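# JOINT ASYMPTOTIC NORMALITY OF KERNEL CONDITIONAL QUANTILES WITHOUT SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The kernel estimator of a conditional quantile, with bandwidth $a_n$ for the predictor and $b_n$ for the response, is known to be jointly asymptotically normal at distinct points when the data have a smooth positive density. This paper asks what remains true when they need not have a density at all. The kernel is even and unimodal, $a_n,b_n\to0$, $na_n\to\infty$, and the estimator is centred at the smoothed population quantile. Joint normality holds for every law whose conditional distributions are not point masses, at almost all points and outside a set of levels of vanishing measure, if and only if $\liminf na_nb_n^2>0$. For laws on the unit square with conditional variances bounded below, the Kolmogorov distance from normality, averaged over the point and over levels away from 0 and 1, is $O(\varepsilon_n\log(1/\varepsilon_n))$, where $\varepsilon_n=(na_nb_n^2)^{-1/2}$. For compactly supported kernels this order is exact, and the exceptional levels cannot in general be confined to a fixed null set.*

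**Keywords:** *Kernel estimation, conditional quantile, singular distribution, distribution-free limit theorem, Berry–Esseen bound.*

**2000 MSC:** *primary 62G08, 62G20, secondary 60F05, 62E20.*

## 1. Introduction

Samanta [11] estimated the conditional quantiles of $Y$ given $X=x$ by inverting a distribution function that is smoothed in both variables. Salha [10], adapting the method of Schuster [13], showed that these estimates are jointly asymptotically normal and independent at distinct points. The theorem of [10] requires bounded derivatives of the joint distribution function up to order three, a positive density at the quantile, and a common bandwidth $n^{-\delta}$ with $1/5<\delta<1/4$. Later work on smoothed quantile estimators, such as [17] and [5], also assumes a smooth positive conditional density.

Such assumptions look unavoidable. The limit law of an ordinary sample quantile depends on the local shape of the distribution function and is often not normal; see [14] and [7]. In [8], the bandwidths that preserve the normal limit of a smoothed sample quantile are characterized for distributions that are regular at the quantile.

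Results without regularity are available for local averages. Consistency for arbitrary designs goes back to [15], [2] and [6]. Limit normality of the kernel regression estimator with possibly singular regressors is proved in [12]. The kernel conditional distribution estimator is treated without smoothness in [18], as a generalized function. None of these results covers the inversion that produces a quantile, and the inversion is the step that uses the density.

The estimator of [11] and [10], however, inverts a function which always has a density, because the kernel supplies one. This suggests the following question, which does not appear to have been considered. *Can the smoothing of the response replace the smoothness assumptions altogether, and how much smoothing is needed?*

In this paper, the question is answered for even unimodal kernels and for laws whose conditional distributions are not point masses. Joint normality holds for all such laws, at almost all points and at most levels, exactly when the response bandwidth is at least of the order of the standard error $(na_n)^{-1/2}$. For a common bandwidth $n^{-\delta}$, $0<\delta<1$, the condition is $\delta\le1/3$. It includes the whole range used in [10].

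Two qualifications should be stated at once. First, the estimator is centred at the quantile of the smoothed population, as in the scale-space approach of [1], and no bound on the smoothing bias is claimed. Second, a set of levels of vanishing measure is excluded, and this set depends on $n$. Theorem 7 shows that the dependence cannot be removed.

Section 2 contains the definitions. Section 3 lists the conditions, three classical theorems and six lemmas. The main results, Theorems 4–7, are proved in Section 4, and two applications are given in Section 5. The lemmas are proved in the Appendix.

## 2. Basic Definitions

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with an arbitrary law $P$ on $\mathbf R^2$. Let $\mu$ be the law of $X$, and $P_x$ the conditional law of $Y$ given $X=x$. The kernel $\phi$ is a probability density with distribution function $\Phi$, and $\phi_b(u)=\phi(u/b)/b$. We write $a=a_n$ and $b=b_n$. The standard normal distribution function is $\mathcal N$, and Lebesgue measure is $\lambda$.

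For $x$ in the support of $\mu$ and $0<\alpha<1$, put

$$K_j=\phi\Big(\frac{x-X_j}{a}\Big),\qquad \xi_j(y)=K_j\Big\{\Phi\Big(\frac{y-Y_j}{b}\Big)-\alpha\Big\}.$$

The same quantities formed from $(X,Y)$ are denoted by $K$ and $\xi(y)$.

**Definition 1.** The kernel conditional quantile is $\hat q=q_{\alpha,n}(x)=\inf\{y:\sum_j\xi_j(y)\ge0\}$.

For $b=a$ this is the estimator of [11] and [10]. It equals $-\infty$ if all the $K_j$ vanish. In every case,

$$\{\hat q\le y\}=\Big\{\sum_j\xi_j(y)\ge0\Big\}.\tag{1}$$

**Definition 2.** Let $p=EK$ and $\nu(B)=E[K\,1\{Y\in B\}]/p$. The smoothed conditional density is $h=\phi_b*\nu$. Its distribution function is $G$, and $Q(u)=\inf\{y:G(y)\ge u\}$. The smoothed conditional quantile is $\bar q=\bar q_{\alpha,n}(x)=Q(\alpha)$.

**Definition 3.** The standard error $\sigma=\sigma_{\alpha,n}(x)$ and its estimator are given by

$$v=E\xi(\bar q)^2,\qquad s=\frac{\sqrt{v/n}}{p},\qquad \sigma=\frac{s}{h(\bar q)},\qquad \hat\sigma=\frac{\{\sum_j\xi_j(\hat q)^2\}^{1/2}}{\sum_jK_j\phi_b(\hat q-Y_j)}.$$

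In the smooth setting of [10], $na\sigma^2$ tends to the variance found there, and $\bar q$ differs from the true quantile by $o(\sigma)$.

**Definition 4.** The two distances from normality used below are

$$D_n(x,\alpha)=\sup_t|P(\hat q\le\bar q+t\sigma)-\mathcal N(t)|,$$

$$D_n^*(x,\alpha)=\inf_{y_0\in\mathbf R,\ \varsigma>0}\ \sup_t|P(\hat q\le y_0+t\varsigma)-\mathcal N(t)|.$$

We set $D_n=1$ unless $0<\sigma<\infty$. Thus $D_n^*\le D_n$, and a lower bound on $D_n^*$ applies to every choice of centring and scaling.

**Definition 5.** For $\kappa>0$, $\mathcal P_\kappa$ is the class of laws on $[0,1]^2$ with $\mathrm{Var}(Y\mid X)\ge\kappa$ almost surely.

## 3. Preliminary Theorems and Lemmas

The following conditions are used.

1. $\phi$ is bounded, even, continuous at $0$, and nonincreasing on $[0,\infty)$.
2. $a_n\to0$, $b_n\to0$ and $na_n\to\infty$.
3. For $\mu$-almost every $x$, $P_x$ is not a point mass.

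Condition 1 is assumed throughout. It restricts the shape of the kernel more than [10] does, but it requires no moments. Some assumption like Condition 3 is needed, since a constant response makes the estimator deterministic.

Put $M=\phi(0)$, and fix $r\in(0,1]$ with $\phi\ge M/2$ on $[-r,r]$. Let $V$ denote pointwise total variation. Then $V(\phi)=2M$, $V(h)\le2M/b$, and $u\phi(u)\to0$ as $u\to\infty$. Further, put

$$\mu_a(x)=\mu([x-ra,x+ra]),\qquad \eta=\frac M{\sqrt{nv}},\qquad \bar s=\sqrt{\frac M{np}},\qquad s_0=(na)^{-1/2}.$$

We have

$$p\ge M\mu_a(x)/2,\qquad v\le Mp,\qquad s\le\bar s.\tag{2}$$

When $0<\sigma<\infty$, define

$$\psi(t)=\frac{G(\bar q+t\sigma)-\alpha}{s}=\int_0^t\frac{h(\bar q+u\sigma)}{h(\bar q)}\,du,\qquad \Delta(\alpha)=\sup_t|\mathcal N(\psi(t))-\mathcal N(t)|.$$

Otherwise set $\Delta(\alpha)=1$. The letters $c$ and $C$ denote positive constants which may change from line to line.

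**Theorem 1 (Berry–Esseen Theorem).** Let $Z_1,\dots,Z_n$ be i.i.d. with mean $0$, variance $\varsigma^2>0$ and $|Z_j|\le B$. Then the distribution function of $\sum_jZ_j/(\varsigma\sqrt n)$ differs from $\mathcal N$ by at most $3B/(\varsigma\sqrt n)$.

**Proof.** See [4, Section XVI.5].

**Theorem 2 (Lebesgue–Besicovitch Theorem).** Let $g$ be a $\mu$-integrable function with values in a separable Banach space, and let $I_t=[x-t,x+t]$. For $\mu$-almost every $x$, as $t\downarrow0$, the ratio $t/\mu(I_t)$ has a finite limit and

$$\mu(I_t)^{-1}\int_{I_t}\|g(u)-g(x)\|\,\mu(du)\to0.$$

**Proof.** See [3, Sections 2.8 and 2.9].

**Theorem 3 (Maximal Inequality).** For a VC-subgraph class $\mathcal F$ with envelope $F$,

$$E\sup_{f\in\mathcal F}\Big|n^{-1}\sum_jf(X_j,Y_j)-Ef\Big|\le C(EF^2/n)^{1/2},$$

where $C$ depends only on the VC index.

**Proof.** See [16, Theorems 2.6.7 and 2.14.1].

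The first lemma shows that $G(\hat q)$ is nearly normal whenever $nv$ is large. It uses the classical inversion argument for quantiles, as in [9].

**Lemma 1.** There is an absolute constant $C$ such that, if $v>0$,

$$\sup_y\Big|P(\hat q\le y)-\mathcal N\Big(\frac{G(y)-\alpha}s\Big)\Big|\le C\eta.$$

In particular, $D_n(x,\alpha)\le C\eta+\Delta(\alpha)$.

The use of Theorem 2 in the next lemma follows [2] and [6].

**Lemma 2.** Under Conditions 1–3, there is a set $\mathcal X$ with $\mu(\mathcal X)=1$ such that the following hold for each $x\in\mathcal X$.

i. $\liminf\mu_a(x)/a>0$.

ii. $\nu=f_n\,d\lambda+\rho_n$, where $f_n\ge0$ converges in $L^1(\lambda)$ to some $f$, the measures $\rho_n\ge0$ converge weakly to a singular measure $\rho$, and $f\,d\lambda+\rho=P_x$.

iii. For each $\tau\in(0,1/2)$, $\liminf_n\inf_{\tau\le\alpha\le1-\tau}v/a>0$.

**Lemma 3.** Assume Conditions 1–3 and $\liminf nab^2>0$, and let $x\in\mathcal X$. Then

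$$\lim_{L\to\infty}\limsup_n\lambda\{\alpha:h(\bar q)<1/L\}=0.$$

Moreover, for every $T>0$,

$$\Omega_n(T,\alpha)=\sup_{|z-\bar q|\le T\bar s/h(\bar q)}\Big|\frac{h(z)}{h(\bar q)}-1\Big|$$

tends to $0$ in Lebesgue measure on $0<\alpha<1$.

In the next three lemmas, $P\in\mathcal P_\kappa$, $0<\tau<1/2$, $a\le1$, and $b$ is smaller than a suitable constant. All constants depend only on $\phi$, $\kappa$ and $\tau$.

**Lemma 4.** For $\tau\le\alpha\le1-\tau$, we have $v\ge c\mu_a(x)$. If $X$ is uniform on $[0,1]$ and $x\in[0,1]$, then also $cs_0\le s\le Cs_0$ and $\eta\le Cs_0$.

**Lemma 5.** For every $\gamma\in(0,1/2]$ and every $x$ in the support of $\mu$,

$$\int_\tau^{1-\tau}\Delta(\alpha)\,d\alpha\le C\Big\{\gamma+\frac{\bar s}{b}\log\frac1\gamma\Big\}.$$

**Lemma 6.** Let $X$ be uniform on $[0,1]$, $x\in[0,1]$, $\tau\le\alpha\le1-\tau$ and $s_0/6\le w\le s_0<\tau$. Then

$$D_n^*(x,\alpha)\ge c\min(1,|\log R|)-Cs_0,\qquad\text{where } R=\frac{Q(\alpha+w)-Q(\alpha)}{Q(\alpha)-Q(\alpha-w)}.$$

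## 4. Main Results

**Theorem 4.** Assume Conditions 1–3 and $\liminf na_nb_n^2>0$. For each $x$ in the set $\mathcal X$ of full $\mu$-measure, there are sets $A_n(x)\subset(0,1)$ with $\lambda(A_n(x))\to1$ and the following property. For any distinct $x_1,\dots,x_m\in\mathcal X$ and any levels $\alpha_i=\alpha_{i,n}\in A_n(x_i)$,

$$\left(\frac{q_{\alpha_i,n}(x_i)-\bar q_{\alpha_i,n}(x_i)}{\sigma_{\alpha_i,n}(x_i)}\right)_{i=1}^m\xrightarrow{D}N(\mathbf 0,\mathbf I_m).$$

The same is true with $\hat\sigma$ in place of $\sigma$.

**Proof.** By Lemma 3 and a diagonal argument, there is $T_n\to\infty$, depending on $x$, with $\lambda\{\alpha:\Omega_n(T_n,\alpha)>1/T_n\}\to0$. Let

$$A_n(x)=\Big\{\alpha:\ v\ge a^2+\sqrt{a/n},\quad h(\bar q)\ge b^{1/4},\quad\Omega_n(T_n,\alpha)\le1/T_n\Big\}.$$

Since $a^2+\sqrt{a/n}=o(a)$, Lemmas 2 and 3 give $\lambda(A_n(x))\to1$. Along any sequence of levels in $A_n(x)$, we have $\eta\to0$. By (2), also $\psi(t)\to t$ for each fixed $t$.

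Put $S_n=(nv)^{-1/2}\sum_j\xi_j(\bar q)$. The difference $\xi(\bar q+t\sigma)-\xi(\bar q)$ has constant sign, is bounded by $M$, and has mean $\psi(t)\sqrt{v/n}$. Its second moment is therefore at most $|\psi(t)|\eta v$. Hence

$$(nv)^{-1/2}\sum_j\xi_j(\bar q+t\sigma)=S_n+t+o_p(1).\tag{3}$$

Now attach an index $i$ to the quantities at $(x_i,\alpha_i)$. Each $S_n^{(i)}$ has variance one and is a sum of i.i.d. centred terms bounded by $\eta_i\to0$. For $i\ne k$, let $d=|x_i-x_k|/2$. The point $X$ is at distance at least $d$ from one of $x_i,x_k$, so

$$|\xi^{(i)}\xi^{(k)}|\le\phi(d/a)\big(|\xi^{(i)}|+|\xi^{(k)}|\big).$$

Therefore

$$|\mathrm{Cov}(S_n^{(i)},S_n^{(k)})|\le\phi(d/a)(v_i^{-1/2}+v_k^{-1/2})\le2\phi(d/a)/a\to0.$$

The Lindeberg and Cramér–Wold theorems give $(S_n^{(i)})_i\xrightarrow DN(\mathbf 0,\mathbf I_m)$. By (1) and (3),

$$P(\hat q_i\le\bar q_i+t_i\sigma_i\text{ for all }i)\to\prod_i\mathcal N(t_i).$$

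It remains to prove that $\hat\sigma/\sigma\to1$ in probability at a single point. Note that $\sigma=\sqrt{nv}/(nph(\bar q))$. With probability tending to one, $\hat q$ is finite and $\sum_j\xi_j(\hat q)=0$. The differences $\xi_j(\hat q)-\xi_j(\bar q)$ have a common sign, so

$$\Big|\sum_j\xi_j(\hat q)^2-\sum_j\xi_j(\bar q)^2\Big|\le2M\Big|\sum_j\xi_j(\bar q)\Big|=2\eta|S_n|\,nv=o_p(nv).$$

Also, $\sum_j\xi_j(\bar q)^2/(nv)$ has mean one and variance at most $\eta^2$. So the numerator of $\hat\sigma$ is $\sqrt{nv}\,(1+o_p(1))$.

For the denominator, let $H(z)=(np)^{-1}\sum_jK_j\phi_b(z-Y_j)$, which has mean $h(z)$. Fix $T$ and let $J=[\bar q-T\sigma,\bar q+T\sigma]$. Then $h/h(\bar q)\to1$ uniformly on $J$.

By Lemma 2 and the bandwidth condition, $np\ge cb^{-2}$, so $\sigma\le Cb^{3/4}$. Thus $J$ contains a grid $z_1,\dots,z_k$ of mesh at most $rb$ which includes its endpoints and has $k\le Cb^{-1/4}$. By unimodality, the envelope $F=K\sup_{z\in J}\phi_b(z-Y)$ satisfies

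$$F\le2K\sum_l\phi_b(z_l-Y),\qquad F\le M^2/b.$$

Hence $EF^2\le Ckp\,h(\bar q)/b$.

The functions $K\phi_b(z-Y)$, $z\in J$, form a VC-subgraph class of bounded index. Indeed, the values of $z$ for which a given point belongs to the subgraph form an interval. Theorem 3 gives

$$E\sup_{z\in J}\frac{|H(z)-h(z)|}{h(\bar q)}\le C\Big(\frac{k}{npb\,h(\bar q)}\Big)^{1/2}\le Cb^{1/4}\to0.$$

Since $(\hat q-\bar q)/\sigma$ is tight, $H(\hat q)/h(\bar q)\to1$ in probability. This completes the proof. ∎

The bandwidth condition cannot be weakened.

**Theorem 5.** Assume Conditions 1 and 2, and $\liminf na_nb_n^2=0$. Then there is a law $P$ with $X$ uniform on $[0,1]$ and $Y$ independent of $X$, bounded and without atoms, for which the following holds. There are $c>0$, a subsequence $n_k$, and sets $B_k\subset(0,1)$ with $\lambda(B_k)\ge1/5$ such that, for all large $k$,

$$D^*_{n_k}(x,\alpha)\ge c\qquad\text{for all }x\in[0,1],\ \alpha\in B_k.$$

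In particular, the conclusion of Theorem 4 fails for this law under every centring and scaling.

**Proof.** We have $s_0\to0$ and $\liminf b/s_0=0$. Put $N_0=1$. Given $N_{k-1}$, choose $n_k>n_{k-1}$ so that, at $n=n_k$,

$$s_0\le1/(2N_{k-1}),\qquad b/s_0\le16^{-k}.$$

Let $N_k$ be the least multiple of $N_{k-1}$ that is at least $1/s_0$, and put $l_k=8^{-k}/N_k$. Then $1\le N_ks_0\le2$ and $b_{n_k}/l_k\to0$.

Let $Y=\sum_kl_kU_k$, where the $U_k$ are independent and $U_k$ is uniform on $\{0,\dots,N_k/N_{k-1}-1\}$. The terms after the $k$th add up to at most $l_k/7$. The $k$th partial sum takes $N_k$ equally likely values $y_i$, at least $l_k$ apart. So $Y\in[0,1]$ has no atoms, and $P\in\mathcal P_\kappa$ for some $\kappa>0$.

Take $n=n_k$. The intervals $J_i=[y_i-l_k/14,\ y_i+3l_k/14]$ have length $2l_k/7$ and are at least $5l_k/7$ apart. Each has $G$-probability at least $(1-\delta_k)/N_k$, where $\delta_k=2\Phi(-l_k/(14b))\to0$. Call the open intervals $(G(\min J_i),G(\max J_i))$ blocks. The function $Q$ maps the $i$th block into $J_i$, and the blocks cover $(0,1)$ except for a set of measure at most $\delta_k$.

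Put $w=1/(3N_k)\in[s_0/6,s_0/3]$. Let $B_k$ consist of those $\alpha\in[1/20,19/20]$ which lie in the last stretch of length $w$ of a block, and for which $\alpha+w$ also lies in a block. Then $\lambda(B_k)\ge1/3-1/10-\delta_k\ge1/5$ for large $k$.

For $\alpha\in B_k$ and large $k$, the levels $\alpha-w$ and $\alpha$ are in the same block, while $\alpha+w$ is in a later one. Hence $R\ge5/2$, and Lemma 6 completes the proof. ∎

The next theorem gives the rate of convergence, uniformly over a class with no smoothness.

**Theorem 6.** Assume Condition 1, and fix $0<\kappa\le1/16$ and $0<\tau<1/2$. There are positive constants $c,C,\varepsilon_0$, depending only on $\phi,\kappa,\tau$, such that the following hold whenever $a\le1$, $b\le\varepsilon_0$ and $\varepsilon=(nab^2)^{-1/2}\le\varepsilon_0$.

i. For every $P\in\mathcal P_\kappa$,

$$\int\!\!\int_\tau^{1-\tau}D_n(x,\alpha)\,d\alpha\,\mu(dx)\le C\varepsilon\log\frac1\varepsilon.$$

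ii. If $\phi$ has compact support, then there is $P\in\mathcal P_\kappa$, depending on $b$ and with a density bounded by $4$, such that

$$\int\!\!\int_\tau^{1-\tau}D_n^*(x,\alpha)\,d\alpha\,\mu(dx)\ge c\,\varepsilon\log\frac1\varepsilon.$$

**Proof.** i. By (2) and Lemma 4, both $\eta$ and $\bar s$ are at most $C(n\mu_a(x))^{-1/2}$. Dividing $[0,1]$ into intervals of length at most $ra$ shows that $\int\mu(dx)/\mu_a(x)\le1+1/(ra)$. Therefore

$$\int(n\mu_a(x))^{-1/2}\,\mu(dx)\le Cs_0=C\varepsilon b.$$

Now apply Lemma 1, and Lemma 5 with $\gamma=\varepsilon$.

ii. Let $\phi$ vanish outside $[-S,S]$. Put $\beta=Sb$ and $k=\lfloor1/(4\beta)\rfloor\ge2$. Let $X$ be uniform on $[0,1]$. Let $Y$ be independent of $X$ and uniform on the union of the intervals $[j/k,\ j/k+2\beta]$, $0\le j<k$. Its density is at most $4$, and its variance is at least $1/16$.

On $[j/k-\beta,\ j/k]$ we have

$$h(y)=\frac1{2\beta k}\,\Phi\Big(\frac{y-j/k}b\Big).$$

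This function is convex and vanishes at the left endpoint. On the same interval, $g=G-j/k$ increases from $0$ to $c_1/k$, where $c_1=(2S)^{-1}\int_{-S}^0\Phi>0$. Since $h'$ is nondecreasing,

$$h(y)^2=\int_{j/k-\beta}^y2hh'\le2h'(y)g(y)\quad\text{almost everywhere}.$$

So $h^2/g$ is nondecreasing where $g>0$. Equivalently, $\sqrt u\,Q'(j/k+u)$ is nonincreasing for $0<u<c_1/k$.

Take $w=s_0$ and $\alpha=j/k+u$ with $2w\le u\le c_1/k-w$. For $u'\in[u-w,u]$,

$$Q'(j/k+u')\ge(1+w/u)^{1/2}\,Q'(j/k+u'+w).$$

Integration over $u'$ gives $R\le(1+w/u)^{-1/2}$, and hence $|\log R|\ge w/(4u)$. At least $ck$ of the intervals $[j/k,(j+1)/k]$ lie in $[\tau,1-\tau]$. By Lemma 6, for every $x\in[0,1]$,

$$\int_\tau^{1-\tau}D_n^*\,d\alpha\ge ckw\log\frac{c_1/k-w}{2w}-Cs_0.$$

Here $kw$ lies between two constant multiples of $\varepsilon$, and $s_0=\varepsilon b$. The assertion follows if $\varepsilon_0$ is small enough. ∎

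One might hope to improve Theorem 4 to convergence at almost every fixed level. This is false, even for the bandwidths of [10].

**Theorem 7.** Let $\phi$ satisfy Condition 1 and have compact support, and let $a_n=b_n=n^{-\delta}$ with $0<\delta\le1/3$. There is $P\in\mathcal P_{1/48}$, with $X$ uniform on $[0,1]$, such that for almost every $x$ and **every** $\alpha\in(0,1)$,

$$\limsup_nD_n^*(x,\alpha)\ge1/32.$$

**Proof.** Put $\omega_0=1$. Choose $n_k$ increasing so that $\omega_{k-1}a_{n_k}\le64^{-k}$, and put $\omega_k=k/a_{n_k}$. With $\mathcal C$ the Cantor function, define

$$\theta(x)=\frac12+\sum_{k\ge1}4^{-k}\cos(\omega_kx)\in\Big[\frac16,\frac56\Big],$$

$$P(Y\le y\mid X=x)=\mathcal C(y)-\theta(x)\,\mathcal C(y)\{1-\mathcal C(y)\}.$$

Each $P_x$ has density at least $1/6$ with respect to the Cantor law, whose variance is $1/8$. So $P\in\mathcal P_{1/48}$.

Fix $x\in(0,1)$. For large $n$, $\nu$ has distribution function $\mathcal C-\theta_n\mathcal C(1-\mathcal C)$, where

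$$\theta_n=(\phi_{a_n}*\theta)(x)=\frac12+\sum_j4^{-j}\hat\phi(\omega_ja_n)\cos(\omega_jx)$$

and $\hat\phi$ is the Fourier transform of $\phi$. Clearly $\theta_n\to\theta(x)$. Unimodality gives $\phi_{a_n}\ge(a_{n+1}/a_n)\phi_{a_{n+1}}$, and hence $|\theta_{n+1}-\theta_n|\le C/n$.

Since $|1-\hat\phi(t)|\le C|t|$ and $\hat\phi(t)\to0$ as $t\to\infty$, separating the terms $j<k$, $j=k$ and $j>k$ gives

$$|\theta(x)-\theta_{n_k}|\ge4^{-k}\{|\cos(\omega_kx)|-1/3-o(1)\}.$$

For every Borel set $B\subset[0,1]$, $\int_B\cos^2(\omega_kx)\,dx\to\lambda(B)/2$. So for almost every $x$, $|\cos(\omega_kx)|\ge1/2$ for infinitely many $k$. Fix such an $x$, and let $k\to\infty$ through these values. Then $|\theta(x)-\theta_{n_k}|\ge4^{-k}/7$ eventually.

Fix $\alpha$, and let $z(\vartheta)\in(0,1)$ solve $z-\vartheta z(1-z)=\alpha$. The derivative of $z(\vartheta)$ is bounded above and below by positive constants on $[1/6,5/6]$. Hence, for large $k$, some $z^*=i8^{-k}$ with $i$ odd lies strictly between $z(\theta_{n_k})$ and $z(\theta(x))$. The sequence $z(\theta_n)$ must pass $z^*$ in steps of size $O(1/n)$. So there is $n\ge n_k$ with $|z(\theta_n)-z^*|\le C/n$. We work at this $n$.

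The Cantor function equals $z^*$ on an interval $[y_0,y_0+l]$ with $l=27^{-k}$. Moreover, $\mathcal C(y_0-l)=z^*-8^{-k}$ and $\mathcal C(y_0+2l)=z^*+8^{-k}$. Since $b\le64^{-k}=o(l)$ and $\phi$ has compact support,

$$G=\alpha+O(1/n)\quad\text{on }[y_0+l/3,\ y_0+2l/3],$$

$$G(y_0-2l)\le\alpha-8^{-k}/6+O(1/n),\qquad G(y_0+3l)\ge\alpha+8^{-k}/6-O(1/n).$$

By Lemma 4, $\eta\to0$ and $1/n=o(s)$. Because $na^3\ge1$, also $s=O(a)=o(8^{-k})$. Lemma 1 now shows that $(\hat q-y_0)/l$ falls in the intervals $(-2,1/3]$, $(1/3,2/3]$ and $(2/3,3]$ with probabilities tending to $1/2$, $0$ and $1/2$.

A normal density is unimodal. It therefore gives the middle interval at least $1/7$ of the smaller of the two outer probabilities. So a normal law at Kolmogorov distance $d$ satisfies $2d\ge(1/2-2d)/7-o(1)$, that is, $d\ge1/32-o(1)$. ∎

## 5. Applications

### 5.1 Confidence rectangles

The sets $A_n(x)$ depend on the unknown law. They need not be identified if the level is randomized, however slightly, for instance uniformly on $(0.949,0.951)$.

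**Corollary 1.** Assume the conditions of Theorem 4, and let $x_1,\dots,x_m\in\mathcal X$ be distinct. Let $\alpha$ be independent of the sample and have a fixed density on $(0,1)$. Then, for every $t>0$,

$$P\big(|q_{\alpha,n}(x_i)-\bar q_{\alpha,n}(x_i)|\le t\,\hat\sigma_{\alpha,n}(x_i),\ i=1,\dots,m\big)\to\{2\mathcal N(t)-1\}^m.$$

**Proof.** Theorem 4 holds along every sequence of levels in $\bigcap_iA_n(x_i)$, and hence uniformly on that set. The probability that $\alpha$ belongs to the set tends to one. ∎

### 5.2 A fixed level

At a typical fixed level, the failures found in Theorem 7 are rare.

**Corollary 2.** Assume Condition 1. Let $P\in\mathcal P_\kappa$ for some $\kappa>0$, and let $a_n=b_n=n^{-\delta}$ with $0<\delta<1/3$. For $\mu\otimes\lambda$-almost every $(x,\alpha)$, $D_n(x,\alpha)\to0$ along a set of sample sizes of density one.

**Proof.** By Theorem 6(i), $\sum_nD_n/n$ is integrable over $\tau\le\alpha\le1-\tau$ for each $\tau$, and hence finite almost everywhere. Kronecker's lemma gives $N^{-1}\sum_{n\le N}D_n\to0$, which is equivalent to the assertion. ∎

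## 6. Conclusion

For even unimodal kernels and nondegenerate conditional laws, the smoothness assumptions in [10] are needed only to control the bias and to reach a prescribed level. About the smoothed quantile, joint normality holds at almost all points and most levels without them. It holds for all such laws precisely when $\liminf na_nb_n^2>0$. For compactly supported kernels, the exact worst-case order of the averaged error over $\mathcal P_\kappa$ was also found. The exact order for kernels of unbounded support, such as the Gaussian kernel, is not determined here.

## 7. Appendix

**Proof of Lemma 1.** We may assume $\eta\le1$. Put $t=(G(y)-\alpha)/s$, so that $E\xi(y)=t\sqrt{v/n}$. The difference $\xi(y)-\xi(\bar q)$ has constant sign, $E\xi(\bar q)=0$ and $|\xi|\le M$. Hence

$$|E\xi(y)^2-v|\le2M|t|\sqrt{v/n}=2|t|\eta v,\qquad (E\xi(y))^2\le|t|\eta v.$$

Thus $\mathrm{Var}\,\xi(y)=v(1+\zeta)$ with $|\zeta|\le3|t|\eta$.

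If $|t|\eta\le1/6$, then (1) and Theorem 1 give

$$|P(\hat q\le y)-\mathcal N(t/\sqrt{1+\zeta})|\le C\eta.$$

Also, $|\mathcal N(t/\sqrt{1+\zeta})-\mathcal N(t)|\le C|\zeta t|e^{-t^2/3}\le C\eta$.

If $|t|\eta>1/6$, Chebyshev's inequality shows that $P(\hat q\le y)$ differs from $1\{t>0\}$ by at most $(1+3|t|\eta)/t^2\le54\eta^2$. The value $\mathcal N(t)$ differs from $1\{t>0\}$ by at most $t^{-2}\le36\eta^2$. ∎

**Proof of Lemma 2.** Part (i) is contained in Theorem 2. By (2), it implies $p\ge ca$ for large $n$.

ii. The Lebesgue decomposition of $P$ with respect to $\mu\otimes\lambda$ gives $P_u=f(u,\cdot)\,d\lambda+P_u^s$, with $P_u^s$ singular for $\mu$-almost every $u$. Let $f_n$ and $\rho_n$ be the averages of $f(u,\cdot)$ and $P_u^s$ with respect to the probability measure $\phi((x-u)/a)\,\mu(du)/p$.

The superlevel sets of $u\mapsto\phi((x-u)/a)$ are intervals centred at $x$. So for any integrable $g\ge0$ and any $t_0>0$,

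$$\frac{E[Kg(X)]}p\le\sup_{0<t\le t_0}\frac1{\mu(I_t)}\int_{I_t}g\,d\mu+\frac{\phi(t_0/a)}p\int g\,d\mu.$$

The last term tends to zero, because $\phi(t_0/a)=o(a)$. Apply this inequality and Theorem 2 first to $g(u)=\|f(u,\cdot)-f(x,\cdot)\|_1$. Then apply them to $g(u)=|\int e\,dP_u^s-\int e\,dP_x^s|$, where $e$ runs through a countable convergence-determining family of bounded continuous functions containing $1$. This proves (ii), with $f=f(x,\cdot)$ and $\rho=P_x^s$.

iii. In the same way, the law of $Y$ given $|X-x|\le ra$ converges weakly to $P_x$ for almost every $x$. The support of $P_x$ contains two points. Hence there are $d,c>0$ such that, for large $n$ and all $y$,

$$P\big(|Y-y|\ge d\ \big|\ |X-x|\le ra\big)\ge c.\tag{4}$$

Suppose $\Phi(-d/b)\le\tau/2$. On the event $\{|Y-\bar q|\ge d,\ |X-x|\le ra\}$ we have $|\xi(\bar q)|\ge M\tau/4$. Therefore $v\ge c(M\tau/4)^2\mu_a(x)$, and (iii) follows from (i). ∎

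**Proof of Lemma 3.** Let $\alpha$ be uniform on $(0,1)$, so that $y=Q(\alpha)$ has density $h$. By Lemma 2(ii), the law of $y$ converges weakly to $P_x$. The first assertion follows from

$$P(h(y)<1/L)\le P(|y|>\sqrt L)+2/\sqrt L.$$

For a function $g$, let $O_g(y,w)$ be its oscillation on $[y-w,y+w]$. This is at most the increment of the variation function of $g$ over that interval. Hence

$$\int O_g(y,w)\,dy\le2wV(g).\tag{5}$$

By Lemma 2(i) and the bandwidth condition, $T\bar s\le Ab$ for some constant $A$. Fix $\beta>0$ and $L>1$. We bound the probability that $\Omega_n(T,\alpha)>\beta$ separately on $\{h(y)>L\}$ and on $\{1/L\le h(y)\le L\}$.

On the first event, $\Omega_n>\beta$ implies $O_h(y,Ab/L)>\beta h(y)$. By (5), this has probability at most

$$\frac1\beta\int O_h(y,Ab/L)\,dy\le\frac{4AM}{\beta L}.$$

On the second event, $\Omega_n>\beta$ implies $O_h(y,ALb)>\beta/L$. The probability is then at most $L\,\lambda\{y:O_h(y,ALb)>\beta/L\}$. We claim that $O_h(\cdot,ALb)\to0$ in Lebesgue measure. Write $h=\phi_b*f_n+\phi_b*\rho_n$ and treat the two terms in turn.

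For any smooth compactly supported $\tilde f$,

$$bV(\phi_b*f_n)\le2M\|f_n-\tilde f\|_1+b\|\tilde f'\|_1.$$

Choosing $\tilde f$ close to $f$ shows that $bV(\phi_b*f_n)\to0$. By (5), the oscillation of the first term tends to zero in $L^1(\lambda)$.

The oscillation of the second term is at most $\chi_b*\rho_n$, where $\chi(u)=O_\phi(u,AL)$ and $\chi_b(u)=\chi(u/b)/b$. By (5), $\chi$ is integrable. Thus $(\chi_b*\rho_n)\,d\lambda$ converges weakly to $\|\chi\|_1\rho$. Since $\rho$ is singular, it is carried by open sets $U$ of arbitrarily small Lebesgue measure. For each of them, the portmanteau theorem gives $\int_{U^c}\chi_b*\rho_n\,d\lambda\to0$. This proves the claim.

Letting $n\to\infty$ and then $L\to\infty$ completes the proof. ∎

**Proof of Lemma 4.** Let $y$ be real, and let $y'$ be the nearest point of $[0,1]$. Then $|Y-y'|\le\min(1,|Y-y|)$, so

$$\kappa\le E\big((Y-y')^2\mid X\big)\le\kappa/4+P\big(|Y-y|\ge\sqrt\kappa/2\mid X\big).$$

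Thus (4) holds with $d=\sqrt\kappa/2$ and $c=3\kappa/4$, and $v\ge c\mu_a(x)$ follows as before. For uniform $X$, we have $\mu_a(x)\ge ra$ and $p\le a$. By (2), both $p$ and $v$ then lie between constant multiples of $a$. This gives the remaining bounds. ∎

**Proof of Lemma 5.** Put $\ell=\log(h+\gamma)$. We first show that

$$V(\ell)\le Cb^{-1}\log(1/\gamma).\tag{6}$$

Outside $[0,1]$, $h$ is monotone on each half-line and at most $M/b$. These half-lines contribute at most $2\log(1+M/(b\gamma))$.

Divide $[0,1]$ into $k=\lceil1/(rb)\rceil$ equal closed intervals. For one of them, $J$, write $h=h_-+h_0+h_+$, according to the parts of $\nu$ to the left of $J$, in $J$, and to the right of $J$. On $J$, the functions $h_-$ and $h_+$ are monotone, while

$$h_0\ge\frac{M\nu(J)}{2b},\qquad V(h_0)\le\frac{2M\nu(J)}b.$$

Change the three terms one at a time. For $z,z'\in J$, the difference $|\ell(z)-\ell(z')|$ is at most the sum of the absolute increments of $\log(h_-+\gamma)$, $\log(h_++\gamma)$ and $\log(h_0+\gamma)$. So the variation of $\ell$ on $J$ is at most

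$$2\log\Big(1+\frac{\sup_Jh}\gamma\Big)+4.$$

Moreover, $\sum_J\sup_Jh\le k\int h+V(h)\le Ck$. Jensen's inequality now gives (6).

Let $\mathcal V(z)$ be the variation of $\ell$ on $(-\infty,z]$. Put $\Lambda(u)=\sup\{\mathcal V(z):G(z)\le u\}$, with $\sup\emptyset=0$, and

$$\Gamma(\alpha)=\sum_{T=1}^\infty T^{-3}\{\Lambda(\alpha+T\bar s)-\Lambda(\alpha-2T\bar s)\}.$$

The function $\Lambda$ is nondecreasing with values in $[0,V(\ell)]$. Hence

$$\int_0^1\Gamma(\alpha)\,d\alpha\le3\bar sV(\ell)\sum_TT^{-2}\le5\bar sV(\ell).\tag{7}$$

For every integer $T\ge1$,

$$|G(z)-\alpha|\le T\bar s\quad\text{implies}\quad|\ell(z)-\ell(\bar q)|\le T^3\Gamma(\alpha).\tag{8}$$

Next we show that $\Delta(\alpha)\le C\Gamma(\alpha)$ whenever $h(\bar q)\ge\gamma$. This is trivial if $\Gamma=\Gamma(\alpha)>1/6$. If $\Gamma=0$, it may be replaced below by an arbitrarily small positive number. So let $0<\Gamma\le1/6$, and put $T_1=\lfloor(6\Gamma)^{-1/3}\rfloor\ge1$.

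Suppose $|\psi(t)|\le T_1$, and let $T=\max(1,\lceil|\psi(t)|\rceil)$. Since $s\le\bar s$, (8) applies to every $z$ between $\bar q$ and $\bar q+t\sigma$. It gives

$$|h(z)/h(\bar q)-1|\le2(e^{T^3\Gamma}-1)\le3T^3\Gamma\le1/2.$$

Therefore $|\psi(t)-t|\le3T^3\Gamma|t|\le|t|/2$. In particular $T\le1+3|t|/2$, and

$$|\mathcal N(\psi(t))-\mathcal N(t)|\le3(1+3|t|/2)^3\,\Gamma\,|t|\,\mathcal N'(t/2)\le C\Gamma.$$

Suppose instead $|\psi(t)|>T_1$. There is $t'$ between $0$ and $t$ with $|\psi(t')|=T_1$, and the previous case gives $|t|\ge|t'|\ge2T_1/3$. As $t$ and $\psi(t)$ have the same sign,

$$|\mathcal N(\psi(t))-\mathcal N(t)|\le1-\mathcal N(2T_1/3)\le CT_1^{-3}\le C\Gamma.$$

Finally, choose $c_0>0$ with $\Phi(-c_0)<\tau$. For $\tau\le\alpha\le1-\tau$, we have $\bar q\in[-c_0b,1+c_0b]$. Since $Q$ maps $\lambda$ to the density $h$, the levels in this range with $h(\bar q)<\gamma$ have measure at most $\gamma(1+2c_0b)$. Together with (6) and (7), this proves the lemma. ∎

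**Proof of Lemma 6.** Put $t=w/s$. By Lemma 4, $t$ lies between two positive constants. For $j=-1,0,1$, let $z_j=Q(\alpha+jw)$. Since $G(z_j)=\alpha+jw$, Lemmas 1 and 4 give

$$P(\hat q\le z_j)=\mathcal N(jt)+O(s_0).$$

Suppose the normal law with mean $y_0$ and standard deviation $\varsigma$ is at Kolmogorov distance $d$ from the law of $\hat q$. Then

$$\mathcal N((z_j-y_0)/\varsigma)=\mathcal N(jt)+O(d+s_0).$$

If $d+s_0$ is smaller than a suitable constant, inversion gives $(z_j-y_0)/\varsigma=jt+O(d+s_0)$, and so $|\log R|\le C(d+s_0)$. Otherwise $d\ge c-s_0$. In both cases the stated bound holds. ∎

## References

[1]. Chaudhuri, P., Marron, J.S. (2000). Scale Space View of Curve Estimation. *Annals of Statistics*, 28, 408–428.

[2]. Devroye, L. (1981). On the Almost Everywhere Convergence of Nonparametric Regression Function Estimates. *Annals of Statistics*, 9, 1310–1319.

[3]. Federer, H. (1969). *Geometric Measure Theory*. New York: Springer.

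[4]. Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. 2, 2nd ed. New York: Wiley.

[5]. Fernandes, M., Guerre, E., Horta, E. (2021). Smoothing Quantile Regressions. *Journal of Business and Economic Statistics*, 39, 338–357.

[6]. Greblicki, W., Krzyżak, A., Pawlak, M. (1984). Distribution-Free Pointwise Consistency of Kernel Regression Estimate. *Annals of Statistics*, 12, 1570–1575.

[7]. Knight, K. (1998). Limiting Distributions for $L_1$ Regression Estimators under General Conditions. *Annals of Statistics*, 26, 755–770.

[8]. Ralescu, S.S., Sun, S. (1993). Necessary and Sufficient Conditions for the Asymptotic Normality of Perturbed Sample Quantiles. *Journal of Statistical Planning and Inference*, 35, 55–64.

[9]. Reiss, R.-D. (1974). On the Accuracy of the Normal Approximation for Quantiles. *Annals of Probability*, 2, 741–744.

[10]. Salha, R.B. (2011). The Joint Asymptotic Normality of the Conditional Quantiles. *Electronic Journal of Applied Statistical Analysis*, 4, 39–55.

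[11]. Samanta, M. (1989). Nonparametric Estimation of Conditional Quantiles. *Statistics and Probability Letters*, 7, 407–412.

[12]. Schafgans, M., Zinde-Walsh, V. (2026). Multivariate Kernel Regression in Vector and Product Metric Spaces. arXiv:2601.03750.

[13]. Schuster, E. (1972). Joint Asymptotic Distribution of the Estimated Regression Function at a Finite Number of Distinct Points. *Annals of Mathematical Statistics*, 43, 84–88.

[14]. Smirnov, N.V. (1952). Limit Distributions for the Terms of a Variational Series. *American Mathematical Society Translations*, 67.

[15]. Stone, C.J. (1977). Consistent Nonparametric Regression. *Annals of Statistics*, 5, 595–620.

[16]. van der Vaart, A.W., Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

[17]. Yu, K., Jones, M.C. (1998). Local Linear Quantile Regression. *Journal of the American Statistical Association*, 93, 228–237.

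[18]. Zinde-Walsh, V. (2013). Nonparametric Functionals as Generalized Functions. arXiv:1303.1435.
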